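# Semi-Tractable Inheritance in Qualitative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

System $Z^+$ is semi-tractable: its queries take polynomial time in any sublanguage whose satisfiability problem does. But it blocks inheritance across exceptional subclasses. We determine how a semi-tractable ranking system can weigh $n$ independent defaults about one class. Assume the non-uniform exponential time hypothesis, and allow evidence to be written as circuits. Then a monotone ordering of the sets of satisfied defaults arises from a semi-tractable system if and only if the minimal sets that beat any given set can be listed in polynomial time. For sums of penalties, tractability on Horn evidence already forces this condition. Under the same hypothesis, every ordering, total or partial, that sanctions inheritance and is tractable on Horn evidence lets some $O(\sqrt{n\log n})$ defaults overrule all the others. We construct semi-tractable systems that satisfy Tan's ceteris paribus conditions and show that this bound is optimal.

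## 1 Introduction

System $Z^+$ [Goldszmidt and Pearl, 1991] reads a default as a constraint on the ranks of worlds. Much of its appeal is computational, since a query reduces to polynomially many satisfiability tests [Goldszmidt and Pearl, 1992]. Its weakness is inheritance. Suppose that birds typically fly, typically sing and typically have wings. Once we hear that a bird does not fly, $Z^+$ no longer concludes that it sings or has wings.

Tan [1994] addressed this with *cp-conditions*, which make a world less believable when it falsifies additional defaults and is otherwise alike. He showed that these conditions preserve consistency, and left open whether his minimal ranking is as easy to compute as that of $Z^+$. Other repairs were later shown, one at a time, to be intractable even on Horn clauses [Eiter and Lukasiewicz, 2000]. The question behind Tan's proposal remains: which ways of weighing defaults against each other are compatible with semi-tractability?

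We answer it for the database in which the inheritance problem appears in pure form, namely $n$ defaults "birds typically have trait $x_i$". A ranking orders the sets of traits that a bird may have, and we assume that an extra typical trait never makes a bird less believable. The *frontier* of a set $T$ consists of the minimal sets that are more believable than $T$. We prove that an ordering comes from a semi-tractable system exactly when its frontiers can be listed in polynomial time. Sufficiency is unconditional. Necessity assumes the non-uniform exponential time hypothesis and evidence given by circuits, but places no restriction on how the system computes its answers.

We then find the exact cost of tractable inheritance. Under the same hypothesis, tractability on Horn evidence forces the following, for a constant $C$ depending on the system. Whenever $ak\ge Cn\log n$, some bird that *has* at most $k$ typical traits is more believable than some bird that *lacks* at most $a$ of them. In particular, $O(\sqrt{n\log n})$ defaults outweigh all the rest. Conversely, for every constant $c$ there is a semi-tractable system satisfying the cp-conditions in which this never happens when $n$ is large, $a,k\le n/8$ and $ak\le cn\log n$.

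Section 2 defines ranking systems and semi-tractability. Section 3 states the classification, and section 4 the bounds on decisive sets of defaults. Section 5 discusses earlier work. The proofs are in the appendix.

## 2 Ranking Systems

A default $d=\varphi\xrightarrow{\delta}\psi$ has an antecedent $\varphi$, a consequent $\psi$ and a non-negative integer strength $\delta$, which is 0 when omitted. A world *verifies* $d$ if it is a model of $\varphi\wedge\psi$, and *falsifies* $d$ if it is a model of $\varphi\wedge\neg\psi$. It *satisfies* $d$ if it is a model of the *material counterpart* $\varphi\supset\psi$. A database $\Delta$ is a finite list of defaults.

A *ranking* $\kappa$ maps worlds to non-negative integers and attains 0. We write $\kappa(\phi)$ for the least rank of a model of $\phi$, or $\infty$ if there is none. The ranking is *admissible* if $\kappa(\varphi\wedge\neg\psi)>\kappa(\varphi\wedge\psi)+\delta$ for every default in $\Delta$. A database with an admissible ranking is *consistent*.

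Suppose that $\omega$ verifies and $\nu$ falsifies every member of a nonempty $\Delta'\subseteq\Delta$, and that outside $\Delta'$ they verify the same defaults and falsify the same defaults. Tan's *cp-condition* for this pair requires $\kappa(\nu)-\kappa(\omega)$ to exceed every strength in $\Delta'$. An admissible ranking that meets all these conditions is *cp-admissible*.

**Definition 1 (Ranking System)** *A ranking system assigns to each consistent $\Delta$ an admissible ranking $\kappa_\Delta$ that depends only on the atoms of $\Delta$. It **infers** a literal $\sigma$ from evidence $\phi$ if $\sigma$ holds in all lowest-ranked models of $\phi$. The system is cp-admissible if all its rankings are.*

**Definition 2 (Semi-Tractability)** *A **tractable sublanguage** is a class of formulas that contains the literals, is closed under conjunction, and has a polynomial-time satisfiability algorithm. A ranking system is **semi-tractable** if, for each tractable sublanguage $L$, its inferences can be decided in polynomial time whenever the evidence, the antecedents and the material counterparts belong to $L$.*

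Formulas may share subformulas, so they are Boolean circuits. This convention is needed only for the implication from (a) to (b) in Theorem 1.

Our lower bounds use the following non-uniform form of the exponential time hypothesis of Impagliazzo and Paturi [2001].

**Hypothesis (ETH)** *There is $\gamma>0$ such that, for all sufficiently large $s$, every circuit deciding the satisfiability of 3-CNF formulas on $s$ variables has at least $2^{\gamma s}$ gates.*

Some assumption is unavoidable, because if P = NP one can minimize the number of falsified defaults in any sublanguage. Logarithms are to base 2.

## 3 Frontiers

Let $\Delta_n=\{b\to x_1,\dots,b\to x_n\}$ and $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, let $\omega_S$ be the world in which $b$ holds and $x_i$ holds exactly for $i\in S$.

**Definition 3 (Profile)** *A **profile** gives, for each $n$, a total preorder $\succeq$ on the subsets of $[n]$ in which $[n]$ is strictly above all other sets. It is **monotone** if $S\supseteq T$ implies $S\succeq T$, and **strict** if $S\supsetneq T$ implies $S\succ T$. The profile of a ranking system is given by*
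$$S\succeq T\iff\kappa_{\Delta_n}(\omega_S)\le\kappa_{\Delta_n}(\omega_T).$$

Strictness expresses inheritance across exceptional subclasses: whatever we learn about the other traits of a bird, we still infer $x_i$. Every cp-admissible system has a strict profile. The profile of $Z^+$ is monotone but not strict.

**Definition 4 (Frontier)** *In a monotone profile, let $U(T)=\{S:S\succ T\}$. The **frontier** $F(T)$ is the family of inclusion-minimal members of $U(T)$. The **width** is $\max_T|F(T)|$. The profile is **listable** if an algorithm, given $n$ and $T$, outputs $F(T)$ in time polynomial in $n$.*

Table 1 gives some examples. For its last row, note that the cp-conditions force $\kappa(\omega_S)\ge n-|S|$, and Tan's minimal ranking $\bar\kappa$ attains this bound.

Table 1: Widths of some profiles.

| System | Comparison of sets | Width |
|---|---|---|
| $Z^+$ | $[n]$ first, all others tied | $1$ |
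| Fixed priority list | by the first trait on which they differ | $n$ |
| $\bar\kappa$, lexicographic closure, maximum entropy | by size | $\binom{n}{\lceil n/2\rceil}$ |

**Theorem 1 (Classification)** *Assume ETH. For a monotone profile the following are equivalent.*

*(a) It is the profile of a semi-tractable ranking system.*

*(b) It is listable.*

*(c) It is the profile of a ranking system whose inferences, on all consistent databases, are decidable in polynomial time given a satisfiability oracle for conjunctions of the evidence, literals, antecedents and material counterparts.*

*The implications from (b) to (c) to (a) need no hypothesis. If the profile is strict, the system can be taken to be cp-admissible.*

Definition 2 allows a different algorithm for each sublanguage, and lets it exploit the form of the evidence in any way. By Theorem 1 this freedom yields no additional monotone profiles. Each one that is semi-tractable can be implemented, as $Z^+$ is, by consistency tests on parts of the database.

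The condition is not just a matter of avoiding ties. Order sets by size and break ties in any way at all. Every $\omega_S$ now has its own rank, but the sets of size $\lceil n/2\rceil$ still form a frontier, so the profile is not listable.

Many systems rank a world by adding penalties for the defaults it falsifies. Call a profile *additive* if for each $n$ there are positive weights such that sets are ordered by total weight. For these profiles, Horn clauses are already the hardest case.

**Theorem 2 (Sums of Penalties)** *Assume ETH. An additive profile is listable if and only if it is the profile of a ranking system whose inferences from Horn evidence on the databases $\Delta_n$ are decidable in polynomial time.*

## 4 Decisive Sets of Defaults

A fixed priority list gives tractable inheritance, but its first default outweighs all the others together. We now ask how far such a concentration of weight can be avoided.

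The lower bound also covers systems that order worlds only partially. An *inheritance order* gives, for each $n$, a strict partial order $\succ$ on the subsets of $[n]$ in which $S\supsetneq T$ implies $S\succ T$. Evidence $\phi$, which may contain extra atoms, *allows* $S$ if $\omega_S$ extends to a model of $\phi$. The order infers $x_i$ from $\phi$ if every $\succ$-maximal allowed set contains $i$. For the profile of a ranking system, this is inference from $b\wedge\phi$.

**Definition 5 (Decisive Set)** *A set $O\subseteq[n]$ is **decisive** if $S\succ T$ whenever $S\supseteq O$ and $T\cap O=\emptyset$.*

**Theorem 3 (Small Decisive Sets)** *Assume ETH. Suppose that the inferences of an inheritance order from Horn evidence are decidable in polynomial time. Then there is a constant $C$ such that, for all $n\ge2$ and all $a,k\in[n]$ with $ak\ge Cn\log n$, there are sets $J$ and $M$ with*
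$$|J|\le k,\qquad |M|\le a,\qquad J\succ[n]\setminus M.$$
*In particular there is a decisive set of size $O(\sqrt{n\log n})$.*

Under the weaker assumption NP $\not\subseteq$ P/poly, the same proof gives, for each $\varepsilon>0$, decisive sets of size $O(n^{1/2+\varepsilon})$ for infinitely many $n$.

The threshold $n\log n$ cannot be lowered, and the constant must depend on the system.

**Theorem 4 (Optimality)** *For every $c>0$ there is a semi-tractable, cp-admissible ranking system with the following property. For all sufficiently large $n$, if $a,k\le n/8$ and $ak\le cn\log n$, then every set that omits at most $a$ elements is strictly above every set with at most $k$ elements. In particular no set of size at most $\sqrt{cn\log n}$ is decisive. The profile is invariant under cyclic shifts of $[n]$.*

The last assertion shows that tractability does not require any individual default to be favored. What it requires is that some small groups be favored.

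## 5 Related Work

Besides Tan's ranking, proposals for recovering inheritance include maximum entropy [Goldszmidt et al., 1990], conditional entailment [Geffner and Pearl, 1992], lexicographic closure [Benferhat et al., 1993, Lehmann, 1995], c-representations [Kern-Isberner, 2001] and System W [Komo and Beierle, 2020].

The closest earlier results concern the complexity of particular systems. Eiter and Lukasiewicz [2000] show that $Z^+$ is polynomial in the Horn case, while maximum entropy, lexicographic and conditional entailment remain intractable. Nebel [1998] makes a similar study of base revision schemes, among which the fixed priority list is tractable for Horn clauses. Our theorems quantify over orderings, including those not yet proposed. The greedy step in Lemma 3 is the standard one for priority lists [Brewka, 1989, Nebel, 1998]. Procedures such as the skeptical closure [Giordano and Gliozzi, 2018] recover some inheritance with polynomially many entailment tests. Our results apply to such a procedure only when its conclusions come from an ordering of worlds.

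Several tools are borrowed. Encoding satisfiability in a large family of sets is familiar from hashing arguments and from lower bounds in mechanism design [Papadimitriou et al., 2008]. The monotone substitute for negation in the proof of Theorem 2 adapts the pseudo-complements of Berkowitz [1982]. Lemma 6 is a gap reduction for minimum monotone satisfying assignment. Versions of this problem were studied by Umans [1999], who used dispersers, and by Dinur and Safra [2004], Marx [2013] and Guruswami et al. [2026]. The idea of taking a conjunction over hash functions, one of which is injective, comes from Marx. We need a precise two-sided gap, so we give a complete proof.

The blocks in Theorem 4 resemble the partitioning method for hereditary subset problems [Halldórsson, 2000]. Winning coalitions of size about $\sqrt n$ also arise, for combinatorial reasons, in equitable voting [Bartholdi et al., 2021].

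## 6 Conclusion

Under ETH, and for independent defaults about one class, the monotone orderings available to a semi-tractable system are exactly the listable ones. Inheritance can be combined with semi-tractability, but some $O(\sqrt{n\log n})$ defaults must then be decisive, and this bound is attained.

We have not classified the behavior of systems on databases whose defaults are logically dependent. We also leave open whether tractability on Horn evidence alone implies listability for profiles that are not additive.

## A Proofs

Throughout, $\Phi$ is a 3-CNF formula on $s\le n$ variables without repeated clauses. A procedure with input $\Phi$ is *cheap* if it runs in time polynomial in $n$ and uses polynomially many bits of advice that do not depend on $\Phi$. In each application the polynomials depend only on the system under consideration.

**Lemma 1 (Use of ETH)** *Assume ETH. If a cheap procedure decides the satisfiability of every $\Phi$ on $s$ variables, then $s=O(\log n)$.*

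**Proof:** The procedure gives a circuit of size $n^{O(1)}$. So either $s$ is bounded by a constant or $2^{\gamma s}\le n^{O(1)}$. □

**Lemma 2 (Ascent)** *Let a monotone profile be listable, and let $D$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets. A best member of $D$ can be found in polynomial time with a membership oracle for $D$.*

**Proof:** Put $T_0=\emptyset$. While $F(T_j)\cap D$ is nonempty, let $T_{j+1}$ be a best member of it. If the process stops at $T_q$, then $T_q$ is best in $D$. Indeed, a better member of $D$ would contain a member of $F(T_q)$, which would also lie in $D$.

It remains to show that $q\le n$. Suppose $q\ge1$. We construct sets $J_j\in F(T_{j-1})\cap D$ for $j=q,\dots,1$, starting from $J_q=T_q$. Given $J_{j+1}$, we have $J_{j+1}\succ T_j\succ T_{j-1}$, so $J_{j+1}$ contains some $J_j\in F(T_{j-1})$. This set lies in $D$, and the choice of $T_j$ gives
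$$J_j\preceq T_j\prec J_{j+1}.$$
Hence the inclusion is proper. Since $J_1\succ\emptyset$, we obtain $\emptyset\subsetneq J_1\subsetneq\dots\subsetneq J_q$. □

**Lemma 3 (Extension)** *Every listable monotone profile is the profile of a system as in Theorem 1(c). If the profile is strict, the system is cp-admissible.*

**Proof:** A set of defaults *tolerates* $d$ if some world verifies $d$ and satisfies the set. Let $\Delta^0$ consist of the defaults tolerated by $\Delta$. Remove them and repeat, obtaining layers $\Delta^1,\Delta^2,\dots$. A database is consistent exactly when these layers exhaust it [Goldszmidt and Pearl, 1991]. They are found with $O(|\Delta|^2)$ oracle calls.

List the defaults outside $\Delta^0$, with higher layers first. Compare two worlds at the first listed default that exactly one of them satisfies, and prefer that world. If there is no such default, use the profile to compare the subsets of $\Delta^0$ that they satisfy. This is a total preorder. Define the rank of a world to be $\delta^*+1$ times the number of strictly better equivalence classes, where $\delta^*$ is the largest strength.

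For $d\in\Delta^i$, some world verifies $d$ and satisfies all layers from $i$ upward. It is strictly better than every world falsifying $d$. (For $i=0$ this uses the fact that the full set is strictly on top.) So the ranking is admissible. If the profile is strict, falsifying a proper superset of defaults makes a world strictly worse, which gives the cp-conditions. The database $\Delta_n$ has a single layer, so the system has the required profile.

To find the best class of models of a satisfiable formula $\chi$, go through the list, adding each material counterpart that keeps the conjunction satisfiable. Call the result $\chi'$. Its models are exactly the models of $\chi$ that are best on the listed defaults. Now apply Lemma 2 to the subsets of $\Delta^0$ whose counterparts are consistent with $\chi'$. By monotonicity, the best such subset represents the best class of models.

To decide whether $\sigma$ is inferred from $\phi$, test $\phi\wedge\sigma$ and $\phi\wedge\neg\sigma$ for satisfiability and, if both are satisfiable, compare their best classes. The comparison takes polynomial time, since $S\succ T$ exactly when $S$ contains a member of $F(T)$. □

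**Lemma 4 (Access to the Profile)** *Let $L$ be a tractable sublanguage containing the Horn clauses. Suppose that a system has a monotone profile and that its inferences on $\Delta_n$ from evidence in $L$ are decidable in polynomial time. Then:*

1. *$S\succ T$ is decidable in polynomial time.*
2. *Given $T$ and $\phi\in L$, one can find in polynomial time a member of $U(T)$ allowed by $\phi$, or report that there is none.*
3. *If the width is polynomially bounded, the profile is listable.*

**Proof:** (1) If $S\subseteq T$ the answer is no. Otherwise choose $i\in S\setminus T$. The following Horn formula allows exactly $S$, $T$ and $S\cap T$. It asserts $b$, fixes the traits on which $S$ and $T$ agree, makes the traits in $S\setminus T$ equivalent, does the same for $T\setminus S$, and forbids having a trait from each of these two groups. Since $T\succeq S\cap T$, the system infers $x_i$ exactly when $S\succ T$.

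(2) If $b\wedge\phi$ is unsatisfiable, report that there is none. Otherwise start with this evidence and consider $i=1,\dots,n$ in turn. Conjoin $x_i$ if the current evidence yields the inference $x_i$, and conjoin $\neg x_i$ otherwise. The least rank of a model never changes, so we end with a best allowed set. Compare it with $T$.

(3) Given a partial list $F'\subseteq F(T)$, apply (2) to the Horn formula $\bigwedge_{J\in F'}\bigvee_{i\in J}\neg x_i$. If it allows no member of $U(T)$, then $F'=F(T)$. Otherwise use (1) to shrink the set found to a minimal member of $U(T)$, which is a new member of $F(T)$. □

**Proof of Theorem 1 (Classification):** Lemma 3 gives the implication from (b) to (c), together with the claim about cp-admissibility. Condition (c) implies (a) because all oracle calls stay inside the sublanguage.

Assume (a). Call a circuit *antitone* if its models remain models when true atoms are made false. Let $L$ consist of the conjunctions of Horn clauses and antitone circuits. Such a conjunction is satisfiable exactly when the least model of its definite clauses satisfies it. So $L$ is tractable and Lemma 4 applies. By part (3), it suffices to bound the width.

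Fix $n$ and $T$, and suppose $N=|F(T)|\ge4$. Put $s=\lfloor\frac12\log N\rfloor$, and identify sets with bit vectors. We claim that some affine map $h:\mathbb F_2^n\to\mathbb F_2^s$ maps $F(T)$ onto $\mathbb F_2^s$. A random affine map has uniform, pairwise independent values. So the number of members of $F(T)$ sent to a given point has mean $N2^{-s}$ and variance smaller than its mean. By Chebyshev's inequality it is zero with probability less than $2^s/N$. Summing over all points gives less than $2^{2s}/N\le1$, which proves the claim.

Take $T$ and $h$ as advice. Given $\Phi$, define
$$\theta(X)\;=\;[X\notin U(T)]\ \vee\ \bigl([X\in F(T)]\wedge\Phi(h(X))\bigr).\tag{1}$$
Membership in $U(T)$ takes one comparison and membership in $F(T)$ at most $n+1$. By Lemma 4(1), we can therefore build a circuit for $\theta$ in polynomial time. If $\theta(X)$ holds, every proper subset of $X$ lies outside $U(T)$ and so satisfies $\theta$. Thus $\theta$ is antitone and belongs to $L$.

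Now $\theta$ allows a member of $U(T)$ exactly when $\Phi$ is satisfiable. Lemma 4(2) decides this by a cheap procedure. Lemma 1 gives $s=O(\log n)$, and hence $N=n^{O(1)}$. □

The circuits (1) can be obtained by substituting constants for $T$, $h$ and $\Phi$ in one uniform circuit family. The theorem therefore remains true if sublanguages must also be recognizable in polynomial time.

For the Horn results we use *monotone* circuits, which have only AND gates, OR gates and constants. A *register* of length $j$ consists of wires $w_*$ and $w_{i,0},w_{i,1}$ for $i\le j$. The *code* of $u\in\{0,1\}^j$ sets $w_*$ and all the $w_{i,u_i}$ to 1, and the other wires to 0. Registers are compared wire by wire.

**Lemma 5 (Monotone Circuits)**

1. *From a monotone circuit $g$ one can construct in polynomial time a Horn formula that allows exactly the sets $X$ with $g(X)=0$.*
2. *Let $P(u,y)$ be a circuit in which no path from an input in $y$ to the output passes through a negation. One can construct in polynomial time a monotone circuit $P^+(w,y)$ that is 0 when $w_*=0$ and equals $P(u,y)$ when $w$ is the code of $u$. Consequently $P^+(w,y)\ge P(u,y)$ whenever $w$ is at least the code of $u$.*

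**Proof:** (1) Introduce an atom for each gate, with definite clauses that make it true whenever its inputs make the gate true. Add the negation of the output atom. For fixed inputs, the least assignment satisfying the definite clauses gives each gate its actual value.

(2) Push the negations to the inputs, which at most doubles the number of gates. Replace $u_i$ by $w_{i,1}$ and $\neg u_i$ by $w_{i,0}$, and conjoin $w_*$. □

**Proof of Theorem 2 (Sums of Penalties):** One direction follows from Lemma 3. For the other, apply Lemma 4 with $L$ the Horn formulas. The proof of Theorem 1 goes through once the circuit $\theta$ in (1) is replaced by a Horn formula allowing the same sets.

Every threshold function of $n$ variables with positive weights has a monotone circuit of size polynomial in $n$, whatever the weights [Beimel and Weinreb, 2006]. Take such a circuit $f$ for $U(T)$ as further advice, and form the register
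$$w_*=f(X),\qquad w_{i,1}=x_i,\qquad w_{i,0}=f(X\setminus\{i\}).$$
Its wires are monotone in $X$. Feed it to $P^+$, where $P=\neg\theta$. There are three cases.

- If $X\notin U(T)$, then $w_*=0$, so $P^+=0=P(X)$.
- If $X\in F(T)$, the register is the code of $X$, so $P^+=P(X)$.
- If $X\in U(T)\setminus F(T)$, the register is at least the code of $X$, so $P^+\ge P(X)=1$.

Thus $\neg\theta$ has a monotone circuit, and Lemma 5(1) gives the Horn formula by a cheap procedure. □

**Lemma 6 (Gap)** *Let $n\ge3$ and $k,s\in[n]$. A cheap procedure turns $\Phi$ into a Horn formula, over $x_1,\dots,x_n$ and new atoms, with the following properties. If $\Phi$ is satisfiable, the formula allows a set that omits at most $7sn/k$ elements. If $\Phi$ is unsatisfiable, every allowed set has fewer than $k$ elements.*

**Proof:** *Labels.* We attach a set $E(u)\subseteq[n]$ to each nonempty binary string $u$ of length at most $s$. A string *survives* $X$ if the labels of all its nonempty prefixes, itself included, are disjoint from $X$. The empty string always survives.

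Let $q$ be a power of two with $n\le q<2n$, and put $t=\lceil6n/k\rceil\le7n/k$. Choose a random polynomial of degree less than $n$ over the field with $2^{s+1+t\log q}$ elements. Evaluate it at the element with binary expansion $1u$, read the first $t\log q$ bits of the value as $t$ numbers in $[q]$, and let $E(u)$ consist of those that lie in $[n]$. Any $n$ labels are independent, and for $|X|\ge k$,
$$\Pr[E(u)\cap X=\emptyset]\le\Bigl(1-\frac{k}{2n}\Bigr)^t\le e^{-3}<\frac1{16}.$$

If at least $n$ nonempty strings survive $X$, then some $n$ survivors form, with the empty string, a prefix-closed set. There are at most $4^{n+1}$ such binary trees. So the probability that this happens for some $X$ with $|X|\ge k$ is at most $2^n4^{n+1}16^{-n}<1$. Fix, as advice, the field and a polynomial for which
$$|X|\ge k\ \Longrightarrow\ \text{fewer than $n$ nonempty strings survive }X.\tag{2}$$
The label $E(u)$ is computed from $u$ by a circuit of polynomial size.

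*Hashing.* Take a prime $p$ with $n^3<p\le2n^3$, and put $h_r(u)=\sum_iu_ir^i$ for $r\in\mathbb F_p$. Two distinct strings of the same length collide for at most $n$ values of $r$. Hence any set of at most $n$ strings of the same length is mapped injectively by some $h_r$.

*The circuit.* Put $y_l=\neg x_l$. We build a circuit that is monotone in $y$. For $0\le j\le s$ and $r,\alpha\in\mathbb F_p$, it has a register $w^{j,r,\alpha}$ of length $j$. The *intended value* of this register is the bitwise OR of the codes of the survivors $u$ of length $j$ with $h_r(u)=\alpha$. We maintain the following invariant: every register is at least its intended value, and equals it when $|X|\ge k$. For $j=0$ the intended values are constants.

Suppose that the registers of length $j$ have been built. For $P$ as in Lemma 5(2), put
$$\mathrm{Ex}_j[P]=\bigwedge_{r\in\mathbb F_p}\ \bigvee_{\alpha\in\mathbb F_p}P^+(w^{j,r,\alpha},y).$$
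If a survivor $u$ of length $j$ satisfies $P(u,y)$, then $\mathrm{Ex}_j[P]=1$, as we see by taking $\alpha=h_r(u)$ for each $r$. When $|X|\ge k$ the converse holds too. By (2), some $h_r$ is injective on the survivors of length $j$. For this $r$, each register is either zero or the code of one survivor.

The intended value of wire $(i,e)$ of $w^{j+1,r',\alpha'}$ is 1 exactly when some survivor $u$ of length $j$ satisfies
$$P(u,y)=\bigvee_{v\in\{u0,u1\}}\Bigl([h_{r'}(v)=\alpha']\wedge[v_i=e]\wedge\bigwedge_{l=1}^n\bigl([l\notin E(v)]\vee y_l\bigr)\Bigr).$$
This predicate has a polynomial-size circuit of the form required by Lemma 5(2). Define the wire to be $\mathrm{Ex}_j[P]$. For the wire $w_*$, omit the test $[v_i=e]$. The previous paragraph shows that the invariant is preserved.

The output is $g(y)=\mathrm{Ex}_s[\Phi]$. There are $O(s^2p^2)$ register wires, each adding $p^2$ subcircuits of polynomial size, so the construction is cheap.

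*The formula.* Exchanging AND with OR, and 0 with 1, turns $g$ into a monotone circuit for $\neg g(\neg x)$. Lemma 5(1) then gives a Horn formula allowing exactly the sets $X$ with $g(y)=1$.

If $u$ satisfies $\Phi$, let $X$ be the complement of the union of the labels of its nonempty prefixes. This set omits at most $st\le7sn/k$ elements. It is allowed because $u$ survives it. If $\Phi$ is unsatisfiable and $|X|\ge k$, then $g(y)=0$, so $X$ is not allowed. □

**Proof of Theorem 3 (Small Decisive Sets):** By enlarging $C$ we may assume $n\ge4$. Suppose that no suitable $J$ and $M$ exist for given $a,k\in[n]$. Then $k<n$, since otherwise $J=[n]$ would do. Put
$$s=\Bigl\lfloor\frac{(a-1)k}{7n}\Bigr\rfloor.$$
We show that $s=O(\log n)$, and may assume $s\ge1$.

Given $\Phi$, apply Lemma 6 to the traits $x_1,\dots,x_{n-1}$. Conjoin a Horn formula saying that $x_n$ cannot hold together with $k$ or more of the other traits. This formula comes from Lemma 5(1), since counting up to a threshold has polynomial-size monotone circuits. Call the conjunction $\phi$.

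If $\Phi$ is unsatisfiable, every allowed set contains fewer than $k$ elements of $[n-1]$. Adding $n$ to an allowed set therefore leaves it allowed. So every maximal allowed set contains $n$, and $x_n$ is inferred.

If $\Phi$ is satisfiable, some allowed set $K\subseteq[n-1]$ omits at most $a-1$ elements of $[n-1]$, and so at most $a$ elements of $[n]$. Suppose that $x_n$ were inferred. Then $K$ is not maximal, and by finiteness and transitivity some maximal allowed $J$ has $J\succ K$. This $J$ contains $n$, so $|J|\le k$. Taking $M=[n]\setminus K$ contradicts our assumption. Hence $x_n$ is not inferred.

One query therefore decides whether $\Phi$ is satisfiable, and Lemma 1 gives $s=O(\log n)$. Thus $ak<7n(s+1)+n=O(n\log n)$, which proves the first assertion.

Given $J\succ[n]\setminus M$, the set $J\cup M$ is decisive, because its supersets contain $J$ and the sets disjoint from it lie in $[n]\setminus M$. For large $n$, take $a=k=\lceil\sqrt{Cn\log n}\,\rceil$. □

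For the remark after Theorem 3, take $a=k=\lceil n^{1/2+\varepsilon}\rceil$ with $\varepsilon<1/2$. If suitable $J$ and $M$ failed to exist for all large $n$, we would have $s=\Omega(n^{2\varepsilon})$, and the procedure above would give polynomial-size circuits for 3-SAT.

**Proof of Theorem 4 (Optimality):** Put $g=\max(1,\lceil8c\log n\rceil)$. For each $\ell\ge1$, cut an initial segment of $[n]$ into $\lfloor n/(2g\ell)\rfloor$ disjoint *rows*, each made of $2g$ *cells* of $\ell$ elements. A *block* is a singleton or a union of $g$ cells from one row. There are at most $n+n^24^g=n^{O(1)}$ blocks. List them as $B_1,\dots,B_m$ in order of non-increasing size.

Write $S>T$ if the first block contained in exactly one of $S$ and $T$ is contained in $S$. Since singletons are blocks, this is a linear order extending strict inclusion. Moreover, $S>T$ exactly when $S$ contains one of the sets
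$$B_j\cup\bigcup\{B_i: i<j,\ B_i\subseteq T\},\qquad B_j\not\subseteq T.\tag{3}$$

Let $n$ be so large that $g\le n/4$, and let $a$ and $k$ be as in the theorem. Choose $\ell=\lfloor k/g\rfloor+1$. Then $k<g\ell\le k+g\le n/2$, so the number $R$ of rows for this $\ell$ is at least $n/(4g\ell)$. Also
$$a\ell\le\frac{ak}{g}+a\le\frac n4,$$
which gives $a\le gR$. If $S$ omits at most $a$ elements, it therefore omits at most $g$ from some row. It then contains $g$ whole cells of that row, which form a block of size greater than $k$. A set $T$ with $|T|\le k$ contains neither this block nor any earlier one. Hence $S>T$.

Finally, let $\hat S$ be the $>$-greatest cyclic shift of $S$, and define $S\succ T$ to mean $\hat S>\hat T$. This profile is strict and invariant under cyclic shifts. It retains the comparisons just proved, because shifts preserve size. We have $S\succ T$ exactly when $S$ contains a cyclic shift of one of the sets (3) for $\hat T$. Deleting the non-minimal members of this family of at most $nm$ sets gives $F(T)$, so the profile is listable. Lemma 3 extends it to a semi-tractable, cp-admissible system.

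If $n$ is large and $|O|\le\sqrt{cn\log n}$, then $[n]\setminus O\succ O$, so $O$ is not decisive. □
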